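# Memory versus loss in worst-case online learning of linear functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The memory of an online algorithm is the number of bits it carries from one trial to the next. For examples in $\mathbb R^n$ with margin $\gamma$, the Perceptron algorithm stores $n$ numbers and makes at most $1/\gamma^2$ mistakes. The ellipsoid method stores about $n^2$ numbers and makes $O(n^2\log(1/\gamma))$ mistakes. This paper determines the tradeoff between these extremes. Up to a factor polynomial in $n$ and $\gamma^{-1/n}$, the best mistake bound of a deterministic algorithm with $M$ bits is $\gamma^{-2}2^{-\Theta(M/n^2)}$. The constant in the exponent is asymptotically between 8 and 16. Likewise, the best absolute loss on $l$ noise-free trials is $\sqrt l\,2^{-\Theta(M/n^2)}$. The bounds hold in fixed dimension for arbitrarily small margins and arbitrarily long sequences, and they place no restriction on the prediction rule or the running time. In high dimension, any constant improvement of the Perceptron's exponent therefore requires a constant fraction of the memory of a full matrix of full-precision numbers.

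*Keywords:* Online learning; Memory bounds; Absolute loss; Mistake bounds; Perceptron; Ellipsoid method

## 1. Introduction

Online algorithms for linear functions come in two main kinds. The Perceptron and the multiplicative update algorithms keep a weight vector. Cutting-plane and second-order algorithms keep a matrix. The second kind has far better guarantees at high accuracy, but often needs too much storage.

Bylander [5] analyzed the first kind on arbitrary sequences. For examples and comparison vectors of length at most 1, he showed that the Perceptron's absolute loss exceeds that of any comparison vector by at most $\sqrt l$ over $l$ trials. With a tolerance $\tau$, the excess is at most $1/(4\tau)$. The classical mistake bound $1/\gamma^2$ [16] follows from the same analysis.

These bounds are tight when the dimension may grow with $l$. When the dimension is fixed and some comparison vector has no loss, they are far from tight. The ellipsoid method then makes $O(n^2\log(1/\gamma))$ mistakes [13], and a total absolute loss of $O(\sqrt n)$ is possible for every $l$ [12]. This leaves open whether the Perceptron's rates come from its update rule or from its small memory.

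This paper shows that they come from its memory, and determines what each additional bit is worth. Let $\text{Mistakes}(n,\gamma,M)$ be the best mistake bound of a deterministic algorithm with $M$ bits. There is an absolute constant $C$ such that, for all $n\ge12$, $0<\gamma\le1$ and $M\ge Cn\log(n/\gamma)$,

$$
\frac1K\cdot\frac{2^{-16M/(n(n-7))}}{\gamma^2}\;\le\;\text{Mistakes}(n,\gamma,M)\;\le\;K\left(\frac{2^{-8M/n^2}}{\gamma^2}+1\right),
\qquad K=\bigl(n\gamma^{-1/n}\bigr)^{C}. \tag{1}
$$

Apart from the factor $K$, every halving of the Perceptron's mistake bound costs $\Theta(n^2)$ bits, all the way down to the ellipsoid method. The same law holds for the absolute loss and the toleranced absolute loss.

The lower bounds allow arbitrary prediction rules and unlimited computation within a trial. They also cover randomized predictions, and they cover randomized updates if the adversary can see the memory. They do not cover updates that use secret random bits.

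Earlier memory bounds for learning include Raz's theorem on parities [17]. Over the reals, Dagan, Kur and Shamir [8] showed that finding a linear separator in one pass can require quadratic memory. Sharan, Sidford and Valiant [18] showed that subquadratic memory slows Gaussian regression to accuracy $\varepsilon$ by a factor $\Omega(\log\log(1/\varepsilon))$. In convex optimization, a question of Woodworth and Srebro [19] led to tradeoffs between memory and oracle calls [3,6,14,15]. Yu and Blanchard [20] recently obtained exponential tradeoffs for feasibility problems at high accuracy; no quantitative comparison with that work is claimed here. Oracle lower bounds concern algorithms that propose points, so they do not by themselves apply to arbitrary prediction rules.

The closest comparison is with Blanchard [2]. For accuracy $\varepsilon\ge\exp(-n^{o(1)})$, he showed that a deterministic feasibility algorithm with $n^{1+\delta}$ bits needs roughly $\varepsilon^{-2(1-\delta)/(1+\delta)}$ separation queries. He also proved a weaker bound for randomized algorithms. The exponent tends to zero as the memory approaches $n^2$ bits. The construction spends a new subspace on each scale, so the dimension limits the number of scales. Corollary 8 below gives the exponent $2-O(1/n)$ at $n^2$ bits, at the cost of a polynomial factor in $n$. It holds for every $\varepsilon$, and its exponent stays positive up to a constant times $n^2\log(1/\varepsilon)$ bits.

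The lower bound uses one hidden subspace for the entire sequence. The algorithm is first run against a target that moves by $\pm\gamma$ on every trial, which makes prediction impossible. The moves are chosen so that they barely change the joint distribution of the target and the algorithm's memory. A stationary target can then be substituted for the moving one.

Several ingredients have precedents. Hidden random subspaces appear in [2,8,14]. Fourier analysis of mixtures of affine subspaces, combined with a count of independent constraints, appears in [17]. The smoothing effect of averaging subspaces of dimension above $n/2$ is familiar from work on Besicovitch sets [10]. The upper bound places a Perceptron inside an ellipsoid method, in the spirit of the algorithms of Chubanov [7] and of Dunagan and Vempala [9].

## 2. Preliminaries

The Euclidean norm is $\|\cdot\|$, and $B$ is the closed unit ball of $\mathbb R^n$. The symbol $\log$ denotes the base 2 logarithm. The letter $C$ denotes a sufficiently large absolute constant, which may differ between statements.

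As in [5], a *trial* $(x,I)$ consists of an example $x\in\mathbb R^n$ and an outcome interval $I$. The *absolute loss* of a prediction $\hat y$ is its distance from $I$. A sequence of trials is *realizable* if every $x_t\in B$ and some *target* $u\in B$ satisfies $u\cdot x_t\in I_t$ for all $t$.

A realizable sequence is a *$\gamma$-sequence* if each outcome is a single point $\gamma s_t$, with $s_t\in\{-1,1\}$. A *mistake* is a trial with $s_t\hat y_t\le0$. On a $\gamma$-sequence, every mistake has absolute loss at least $\gamma$.

An *$M$-bit algorithm* has a state $\sigma_t\in\{0,1\}^M$ after trial $t$, where $\sigma_0$ is fixed. Its prediction is a function of $(t,\sigma_{t-1},x_t)$. Its next state is a function of $(t,\sigma_{t-1},x_t,I_t)$. These functions are Borel measurable and otherwise arbitrary, and they may depend on all parameters of the problem. In a *randomized* algorithm they may also depend on random coins drawn afresh for each trial. Algorithms are deterministic unless stated otherwise.

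An *adversary* draws a target $u$ before the first trial. It then draws trial $t$ from a distribution that depends on $(t,u,\sigma_{t-1})$. For a deterministic algorithm, a lower bound on the expected loss against an adversary is also a lower bound on the loss on some fixed sequence.

For a signed measure $\nu$, let $\|\nu\|_1$ be the total mass of $|\nu|$. If $\nu$ is a measure on vectors $u$ or on pairs $(\sigma,u)$, let $\|\nu\|_B$ be the mass that $|\nu|$ gives to $\{u\in B\}$.

The following lemma replaces a moving target by a stationary one.

**Lemma 1.** *Let a possibly randomized algorithm be run on random trials $(x_t,\{\gamma s_t\})$, $1\le t\le l$, that are jointly distributed with random vectors $u_1,\dots,u_l$. Let its coins for trial $t$ be independent of $(\sigma_{t-1},x_t,s_t,u_t)$. Suppose that for every $t$:*

- *(a) $x_t\in B$ and $u_t\cdot x_t=\gamma s_t$;*
- *(b) $s_t$ is a uniform sign independent of $(\sigma_{t-1},x_t)$;*
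- *(c) $\Pr[u_t\notin B]\le1/8$;*
- *(d) if $t\ge2$, then $\|\mathrm{Law}(\sigma_{t-1},u_t)-\mathrm{Law}(\sigma_{t-1},u_{t-1})\|_B\le 1/(8l)$.*

*Then some adversary always produces a $\gamma$-sequence of length $l$ and causes a mistake with probability at least $1/4$ on each trial.*

**Proof.** Let $\Lambda_t(\sigma,u)$ be the conditional law of $(x_t,s_t)$ given $(\sigma_{t-1},u_t)=(\sigma,u)$. By (a), $\|u_t\|\ge\gamma$. Also by (a), outside a null set of pairs, $\Lambda_t(\sigma,u)$ is concentrated on $\{x\in B,\ u\cdot x=\gamma s\}$. For the exceptional pairs with $\|u\|\ge\gamma$, redefine it as the point mass at $(\gamma u/\|u\|^2,\,1)$.

The adversary draws $u$ from the law of $u_1$ conditioned on $u_1\in B$. When the state before trial $t$ is $\sigma$, it draws that trial from $\Lambda_t(\sigma,u)$. The result is a $\gamma$-sequence with target $u$.

Let $P_t$ be the restriction of $\mathrm{Law}(\sigma_{t-1},u_t)$ to $\{u\in B\}$. Let $Q_t$ be the joint law, under the adversary, of the state before trial $t$ and the target, multiplied by $\Pr[u_1\in B]$. Then $Q_1=P_1$.

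Let $T_t$ be the Markov operator that draws a trial from $\Lambda_t$, updates the state, and leaves the vector unchanged. Then $Q_{t+1}=Q_tT_t$, while $P_tT_t$ is the restriction of $\mathrm{Law}(\sigma_t,u_t)$ to $\{u\in B\}$. Markov operators do not increase $\|\cdot\|_1$, so (d) gives

$$
\|Q_{t+1}-P_{t+1}\|_1\le\|Q_t-P_t\|_1+\frac1{8l}.
$$

Hence $\|Q_t-P_t\|_1\le1/8$ for all $t\le l$.

Let $e_t(\sigma,u)\in[0,1]$ be the probability of a mistake from state $\sigma$ on a trial drawn from $\Lambda_t(\sigma,u)$. By (b), $E[e_t(\sigma_{t-1},u_t)]\ge1/2$. By (c), $\int e_t\,dP_t\ge3/8$. Therefore $\int e_t\,dQ_t\ge1/4$. Dividing by $\Pr[u_1\in B]$ can only increase this value. □

## 3. Absolute loss bounds

The lower bound is proved first. An algorithm with a corresponding upper bound follows, and then the two are compared.

### 3.1. Bounds for every algorithm

Let $n\ge12$, and put

$$
r=\lfloor n/4\rfloor,\qquad k=n-r,\qquad \alpha=\frac1{8n}.
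$$

Call a $k\times n$ matrix $G$ *regular* if $\det(GG^{\mathsf T})\ge\alpha^{2k}$. If $G$ has independent $N(0,\alpha^2)$ entries, then $\det(GG^{\mathsf T})/\alpha^{2k}$ is a product of independent $\chi^2$ variables with $r+1,\dots,n$ degrees of freedom. Its reciprocal has mean $\prod_{i=r+1}^n(i-2)^{-1}\le1/2$, so $G$ is regular with probability at least $1/2$.

Let $\pi$ be this Gaussian law conditioned on regularity. Its density is at most twice the Gaussian density.

If $g$ is a standard Gaussian vector in $\mathbb R^k$, the characteristic function of $G^{\mathsf T}g$ is

$$
\varphi_G(\xi)=\exp\bigl(-\|G\xi\|^2/2\bigr).
$$

This function is large only near $\ker G$, which has dimension $r$. The next lemma says that the high frequencies shared by $\varphi_G$ and a fixed mixture of such functions almost always lie near a subspace of smaller dimension.

**Lemma 2.** *Let $p(\xi)=E[\varphi_{G'}(\xi)]$, where $G'$ has any distribution on regular matrices. Let $\theta>0$ and $H\ge1/\alpha$. Call $G$ good for $p$ if some $(r-2)$-dimensional subspace $S$ satisfies*

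$$
\int_{\mathrm{dist}(\xi,S)>H}\varphi_G(\xi)\,p(\xi)\,d\xi\le\theta. \tag{2}
$$

*Then*

$$
\pi\{G\text{ is not good for }p\}\le\left(\frac n\theta\Bigl(\frac8\alpha\Bigr)^{n}(\alpha H)^{-n/2}\right)^{r-1}.
$$

The proof is in Appendix A. The exponent of $H$ is about $-n^2/8$, which permits a union bound over all states of the algorithm.

For a sufficiently small absolute constant $c_0>0$, define

$$
\rho=c_0\,n^{-3}\,2^{-8M/(n(n-7))}. \tag{3}
$$

**Theorem 3.** *Let $n\ge12$, $l\ge1$ and $0<\gamma\le\rho\,l^{-1/2-6/n}$. For every possibly randomized $M$-bit algorithm, some adversary produces a $\gamma$-sequence of length $l$ and causes at least $l/4$ mistakes in expectation. In particular, every deterministic $M$-bit algorithm has absolute loss at least*

$$
\frac\rho4\,l^{1/2-6/n}
$$

*on some realizable sequence of $l$ trials.*

**Proof.** Set

$$
\delta=\frac1{64l},\qquad\theta=\delta^2,\qquad H=2^{16}n^3\,\delta^{-6/n}\,2^{8M/(n(n-7))}.
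$$

Run the algorithm on the process of Fig. 1. It suffices to verify the conditions of Lemma 1.

> **Process Moving-Target$(\gamma,H,\theta)$**
>
> **Initialization:** Draw $G\sim\pi$ and an independent standard Gaussian $g\in\mathbb R^k$. Set $z_0=0$ and $u_0=G^{\mathsf T}g$.
>
> **Example:** For each state $\sigma$ that has positive probability after $t-1$ trials, let $p_{t,\sigma}(\xi)=E[\varphi_G(\xi)\mid\sigma_{t-1}=\sigma]$. If $G$ is good for $p_{t,\sigma_{t-1}}$, let $S_t$ be a subspace satisfying (2). Otherwise let $S_t=\{0\}$. Present a unit vector $x_t\in\ker G$ orthogonal to $S_t$ and to $z_{t-1}$.
>
> **Outcome:** Draw a fresh uniform sign $s_t$ and present the outcome $\{\gamma s_t\}$.
>
> **Update:** Set $z_t=z_{t-1}+\gamma s_tx_t$ and $u_t=z_t+G^{\mathsf T}g$.

*Fig. 1. The auxiliary process.*

The process is well defined. The functions $p_{t,\sigma}$ depend only on the law of its first $t-1$ trials. The vector $x_t$ exists because at most $r-1$ linear conditions are imposed on the $r$-dimensional space $\ker G$. By Fatou's lemma, the pairs $(G,S)$ satisfying (2) form a closed set, and $S$ ranges over a compact space. Thus $x_t$ can be chosen as a Borel function of $(t,\sigma_{t-1},G,z_{t-1})$. The vector $g$ has no influence on the trials or the states.

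*Conditions (a)–(c).* Since $Gx_t=0$ and $x_t\perp z_{t-1}$, it follows that $u_t\cdot x_t=\gamma s_t$. Condition (b) holds because $s_t$ is fresh. Also $\|z_t\|^2=t\gamma^2$, so

$$
E\|u_t\|^2\le l\gamma^2+2\alpha^2nk\le c_0^2+\frac1{32}\le\frac18.
$$

Markov's inequality gives (c).

*The probability of a bad matrix.* Fix $t$. Let $\mathcal G$ be the event that $G$ is good for $p_{t,\sigma_{t-1}}$. The choice of $H$ gives

$$
(\alpha H)^{n/2}=2^{n/2}(8/\alpha)^n\,\delta^{-3}\,2^{4M/(n-7)}.
$$

Since $n\le2^{n/2}$ and $r-1\ge(n-7)/4\ge1$, the bound in Lemma 2 is at most $\delta2^{-M}$. If $\mathcal G$ fails, then $G$ is not good for one of at most $2^M$ fixed functions $p_{t,\sigma}$. Hence

$$
\Pr[\mathcal G^c]\le\delta. \tag{4}
$$

*Condition (d).* Let $\lambda$ be the signed measure on $\mathbb R$ with mass $1/2$ at each of $\pm\gamma$ and mass $-1$ at 0. Its Fourier transform is $\hat\lambda(\omega)=\cos(\gamma\omega)-1$.

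Fix a real even Schwartz function $\kappa$ with $0\le\hat\kappa\le1$ and $\hat\kappa=1$ on $[-1,1]$. Put $\kappa_H(y)=H\kappa(Hy)$, and split $\lambda$ into

$$
\lambda^{\rm lo}=\lambda*\kappa_H,\qquad\lambda^{\rm hi}=\lambda-\lambda^{\rm lo}.
$$

The density of $\lambda^{\rm lo}$ at $y$ is $\frac12\int_{-\gamma}^{\gamma}(\gamma-|v|)\,\kappa_H''(y+v)\,dv$. With the absolute constant $C_0=\max(1,\|\kappa''\|_1/2)$, it follows that

$$
\|\lambda^{\rm lo}\|_1\le C_0\gamma^2H^2,\qquad|\hat\lambda^{\rm hi}(\omega)|\le2\cdot\mathbf 1\{|\omega|>H\}. \tag{5}
$$

A subscript $x$ on a measure on $\mathbb R$ will denote its image under $y\mapsto yx$. Let $\mu$ be the Gaussian measure with mean $z_{t-1}$ and covariance $G^{\mathsf T}G$. Given $(\sigma_{t-1},G,z_{t-1})$, the law of $u_{t-1}$ is $\mu$, and the law of $u_t$ is $\mu+\mu*\lambda_{x_t}$.

Write $E_\sigma$ for expectation given $\sigma_{t-1}=\sigma$. Then

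$$
\mathrm{Law}(u_t\mid\sigma)-\mathrm{Law}(u_{t-1}\mid\sigma)
=E_\sigma[\mathbf 1_{\mathcal G^c}\,\mu*\lambda_{x_t}]
+E_\sigma[\mathbf 1_{\mathcal G}\,\mu*\lambda^{\rm lo}_{x_t}]
+E_\sigma[\mathbf 1_{\mathcal G}\,\mu*\lambda^{\rm hi}_{x_t}].
$$

The first term has norm at most $2\Pr[\mathcal G^c\mid\sigma]$. By (5), the second has norm at most $C_0\gamma^2H^2$. Call the third term $\nu$. Again by (5), $|\hat\nu(\xi)|\le2f(\xi)$, where

$$
f(\xi)=E_\sigma\bigl[\mathbf 1_{\mathcal G}\,\varphi_G(\xi)\,\mathbf 1\{|\xi\cdot x_t|>H\}\bigr]\le p_{t,\sigma}(\xi).
$$

Because $x_t$ is a unit vector orthogonal to $S_t$, the inequality $|\xi\cdot x_t|>H$ implies $\mathrm{dist}(\xi,S_t)>H$. Therefore, by (2),

$$
\int f^2\le\int f\,p_{t,\sigma}
\le E_\sigma\left[\mathbf 1_{\mathcal G}\int_{\mathrm{dist}(\xi,S_t)>H}\varphi_G\,p_{t,\sigma}\,d\xi\right]\le\delta^2.
$$

By Plancherel's theorem, $\nu$ has a density whose $L^2$ norm is at most $2\delta$ times the Fourier normalizing constant, and that constant is less than $2^{-n/2}$. Since $\mathrm{vol}(B)\le2^n$, the Cauchy–Schwarz inequality gives $\|\nu\|_B\le2\delta$.

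Averaging over $\sigma$ and using (4),

$$
\|\mathrm{Law}(\sigma_{t-1},u_t)-\mathrm{Law}(\sigma_{t-1},u_{t-1})\|_B\le4\delta+C_0\gamma^2H^2.
$$

Here $4\delta=1/(16l)$. Since $64^{6/n}\le8$, the hypothesis on $\gamma$ gives $\gamma H\le2^{19}c_0/\sqrt l$. With $c_0=2^{-21}/\sqrt{C_0}$, the second term is also at most $1/(16l)$. This proves (d).

Lemma 1 now gives the first claim. The second follows by taking $\gamma=\rho\,l^{-1/2-6/n}$. □

### 3.2. Bounds for Perceptron–Ellipsoid

The algorithm in Fig. 2 works in phases. Each phase runs a Perceptron from the center of an ellipsoid. The updates of a phase combine into one cut of depth $h\ge\gamma$, so the ellipsoid needs to be stored only at the coarser precision $h$.

The algorithm uses a finite family $\mathcal E_h$ of ellipsoids, constructed in Appendix B. This family has the following properties.

- It contains $2B$, and all of its members have centers in $2B$.
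- Every ellipsoid with center in $2B$ and semiaxes in $[h,2n]$ lies in a member whose volume is larger by a factor of at most $e^{1/(4(n+1))}$.
- $\log|\mathcal E_h|\le\frac{n^2}4\log\frac1h+O\bigl(n\log\frac1h+n^2\log n\bigr)$.

> **Algorithm Perceptron–Ellipsoid$(\gamma,h)$**
>
> **Parameters:** $0<\gamma\le h\le1$. Put $N=\lceil2h^2/\gamma^2\rceil$.
>
> **Initialization:** Set $E=2B$, $v=0$ and $q=0$. The center of $E$ is denoted by $c$.
>
> **Prediction:** On example $x$, predict $\hat y=(c+v)\cdot x$.
>
> **Update:** Let $d$ be the absolute loss. If $d<\gamma$, change nothing. Otherwise:
>
> 1. Add $\gamma x$ to $v$ if $\hat y$ was too low, and subtract $\gamma x$ if it was too high.
> 2. Round each coordinate of $v$ to the nearest multiple of $\gamma^2/(7\sqrt n)$.
> 3. Add $\lfloor d/\gamma\rfloor$ to $q$.
> 4. If $q\ge N$, end the phase. Let $E'$ be the ellipsoid of least volume containing $E\cap2B\cap\{y:v\cdot(y-c)\ge0\}$. Replace $E$ by a member of $\mathcal E_h$ of least volume containing $E'$. Set $v=0$ and $q=0$.

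*Fig. 2. The Perceptron–Ellipsoid algorithm.*

**Theorem 4.** *Let $n\ge2$ and $P=1+4n(n+1)\ln(2/h)$. On every realizable sequence, Perceptron–Ellipsoid$(\gamma,h)$ has absolute loss at least $\gamma$ on at most $3Ph^2/\gamma^2$ trials. Its total absolute loss on these trials is at most $P(6h^2/\gamma+3)$. It uses at most*

$$
\frac{n^2}4\log\frac1h+C\left(n\log\frac1\gamma+n^2\log n\right)
$$

*bits.*

**Proof.** Let $u$ be the target and $w=c+v$. At the start of a phase, $\|w-u\|\le3$.

Consider an update with $\|w-u\|\le3$. Step 1 adds $\gamma x'$ to $w$, where $x'=\pm x$ and $x'\cdot(u-w)\ge d$. In particular $d\le3$. This step decreases $\|w-u\|^2$ by at least $2\gamma d-\gamma^2\ge\gamma d$. Step 2 moves $w$ by at most $\gamma^2/14$, and so increases $\|w-u\|^2$ by at most $\gamma^2/2$. Thus

$$
\text{each update decreases }\|w-u\|^2\text{ by at least }\gamma d/2. \tag{6}
$$

It follows that $\|w-u\|\le3$ throughout the phase.

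When the phase ends, (6) and $q\ge N$ give

$$
2v\cdot(u-c)-\|v\|^2=\|c-u\|^2-\|w-u\|^2\ge\gamma^2N/2\ge h^2.
$$

Hence $v\ne0$ and $v\cdot(u-c)\ge(h^2+\|v\|^2)/2\ge h\|v\|$. The halfspace in step 4 therefore contains the ball $u+hB$. By induction, every $E$ and $E'$ contains this ball, so the semiaxes of $E'$ are at least $h$.

Two standard facts are now used [11]. First, the least-volume ellipsoid containing a convex body lies inside the body after being shrunk about its center by a factor $n$. So $E'$ has its center in $2B$ and semiaxes at most $2n$. Second, half of an ellipsoid lies in an ellipsoid whose volume is at most $e^{-1/(2(n+1))}$ times the original volume.

Each completed phase thus multiplies $\mathrm{vol}(E)$ by at most $e^{-1/(4(n+1))}$. Since $E$ starts as $2B$ and always contains a ball of radius $h$, there are at most $P$ phases.

A phase has at most $N\le3h^2/\gamma^2$ updates. Since $d\le2\gamma\lfloor d/\gamma\rfloor$, their total loss is at most $2\gamma N+3$. This proves the two performance bounds.

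The state consists of $E$, a counter below $N$, and a grid vector $v$ with $\|v\|\le6$. This gives the memory bound. □

**Corollary 5.** *Let $n\ge2$, $0<\gamma\le1$, $M\ge Cn\log(n/\gamma)$ and $K=(n\gamma^{-1/n})^C$. Some $M$-bit algorithm has, on every realizable sequence, at most $K(\gamma^{-2}2^{-8M/n^2}+1)$ trials with absolute loss at least $\gamma$. Its total absolute loss on those trials is at most $K(\gamma^{-1}2^{-8M/n^2}+1)$.*

**Proof.** Let $M_0$ be the second term in the memory bound of Theorem 4. Then $2^{8M_0/n^2}$ is a constant power of $n\gamma^{-1/n}$. The quantity $P$ is also at most such a power, because $\ln(1/\gamma)\le n\gamma^{-1/n}$.

If $M\ge M_0$, apply Theorem 4 with $h=\max(\gamma,\,2^{-4(M-M_0)/n^2})$.

If $M<M_0$, keep $c=0$ and omit steps 3 and 4. This rounded Perceptron uses $O(n\log(n/\gamma))$ bits. By (6), it makes at most $2/\gamma^2$ updates, with total loss at most $2/\gamma$. These bounds suffice because $2^{-8M/n^2}\ge2^{-8M_0/n^2}$. □

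Let $\text{Abs-Loss}(n,l,M)$ be the best worst-case absolute loss of an $M$-bit algorithm on realizable sequences of $l$ trials.

**Theorem 6.** *Let $n\ge12$, $M\ge Cn\log(nl)$ and $K=(nl^{1/n})^C$. Then*

$$
\frac1K\sqrt l\;2^{-8M/(n(n-7))}\le\text{Abs-Loss}(n,l,M)\le K\left(\sqrt l\;2^{-4M/n^2}+1\right).
$$

**Proof.** The lower bound is Theorem 3. For the upper bound, use Corollary 5 with $\gamma=\max(1/l,\ l^{-1/2}2^{-4M/n^2})$. The trials with loss below $\gamma$ contribute at most $\gamma l\le1+\sqrt l\,2^{-4M/n^2}$. For the other trials, $\gamma^{-1}2^{-8M/n^2}\le\sqrt l\,2^{-4M/n^2}$ and $\gamma^{-1/n}\le l^{1/n}$. □

### 3.3. Discussion

Fix a constant $0<a\le1/8$ and a large dimension $n$. Let $l$ tend to infinity, and allow $an^2\log l$ bits. By Theorem 6, the exponent of $l$ in the optimal loss is between

$$
\tfrac12-8a-O(1/n)\qquad\text{and}\qquad\tfrac12-4a+O(1/n).
$$

So an algorithm that stores $o(n^2)$ numbers of $O(\log l)$ bits each has an exponent that tends to at least $1/2$ as $n$ grows. This applies to deterministic momentum methods, diagonal and low-rank preconditioners, and buffers of $o(n)$ past examples. It also applies to a full matrix whose entries have $o(\log l)$ bits.

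The sequences of Theorem 3 contain no noise, and their outcomes are exact. An algorithm that could store a basis of the examples seen would predict incorrectly at most $n$ times. The growth of the loss with $l$ is due to memory alone.

The choice of norms is unimportant here. The Exponentiated Update algorithm with signed weights [5] assumes bounds on the one-norm of $u$ and the infinity-norm of $x$. Passing between these norms and the Euclidean norm rescales the problem by a power of $n$, which $K$ absorbs.

## 4. Mistake bounds

A *classification sequence with margin $\gamma$* consists of examples $x_t\in B$ and labels $s_t\in\{-1,1\}$ such that some $u\in B$ has $s_t\,u\cdot x_t\ge\gamma$ for all $t$. Its length is unrestricted. The quantity $\text{Mistakes}(n,\gamma,M)$ is the best worst-case number of mistakes of an $M$-bit algorithm on such sequences.

**Theorem 7.** *Let $n\ge12$ and $0<\gamma\le1$, and let $\rho$ be given by (3). Every $M$-bit algorithm makes at least*

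$$
\frac{\rho^2}8\,\gamma^{-2+24/n}
$$

*mistakes on some $\gamma$-sequence. If $M\ge Cn\log(n/\gamma)$, then both inequalities in (1) hold.*

**Proof.** Put $L=\rho^2\gamma^{-2+24/n}$. If $L<1$, the claim holds because one mistake can always be forced.

Otherwise let $l=\lfloor L\rfloor$. Since $l\le\gamma^{-2}$,

$$
\gamma\,l^{1/2}\,l^{6/n}\le\rho\,\gamma^{12/n}\gamma^{-12/n}=\rho.
$$

Theorem 3 gives at least $l/4\ge L/8$ mistakes. A $\gamma$-sequence has margin $\gamma$, so the lower bound in (1) follows.

For the upper bound, give positive examples the outcome $[\gamma,\infty)$ and negative examples the outcome $(-\infty,-\gamma]$. Every mistake then has absolute loss at least $\gamma$, and Corollary 5 applies. □

For example, let $\gamma=2^{-n}$. With $n^3/20$ bits, every algorithm makes $2^{\Omega(n)}$ mistakes. With $O(n^3)$ bits, Theorem 4 with $h=\gamma$ gives $O(n^3)$ mistakes. A weight vector of sufficient precision takes only $O(n^2)$ bits.

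The lower bound does not depend on examples of infinite precision. Round each coordinate toward zero to a multiple of $\gamma/(2\sqrt n)$. This leaves a margin of $\gamma/2$, and the rounding can be regarded as part of the algorithm.

The result also applies to the *feasibility problem* as formulated in [2]. A convex set $Z\subseteq B$ contains a ball of radius $\varepsilon$. The algorithm queries points until it finds one in $Z$. After each unsuccessful query, an oracle returns a direction that separates the query from $Z$. The oracle's choice may depend on the iteration.

**Corollary 8.** *Let $n\ge12$, $\varepsilon\le1/4$, $M\ge Cn\log(n/\varepsilon)$ and $K=(n\varepsilon^{-1/n})^C$. The optimal number of queries of a deterministic $M$-bit feasibility algorithm is between*

$$
K^{-1}\varepsilon^{-2}\,2^{-16M/(n(n-7))}\qquad\text{and}\qquad K\bigl(\varepsilon^{-2}\,2^{-8M/n^2}+1\bigr).
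$$

**Proof.** Suppose that $q$ queries always suffice. If $q>\varepsilon^{-2}$, the lower bound holds. Otherwise construct a classification algorithm for margin $4\varepsilon$ as follows. It predicts $w\cdot x$, where $w$ is the pending query. After a mistake on $(x,s)$, it answers the query with the direction $-sx$.

Let $u$ be the target and $Z=u/2+\varepsilon B$. For every $y\in Z$,

$$
s\,x\cdot y\ge2\varepsilon-\varepsilon>0\ge s\,x\cdot w.
$$

So the answer is valid for $Z$, and at most $q$ mistakes occur. The classification algorithm needs $M+O(\log(1/\varepsilon))$ bits, including a query counter. Theorem 7 gives the lower bound.

Conversely, let $u+\varepsilon B\subseteq Z$. An unsuccessful query $w$ yields a unit vector $x$ with $x\cdot(u-w)\ge\varepsilon$. If $w\notin B$, the vector $x=-w/\|w\|$ has this property without a query. The trial $(x,[w\cdot x+\varepsilon,\infty))$ is consistent with $u$, and $w$ has loss $\varepsilon$ on it. The algorithm of Corollary 5 predicts with a weight vector, so it can be run on these trials with $\gamma=\varepsilon$. This gives the upper bound. □

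When the oracle is a fixed function of the query, Blanchard, Zhang and Jaillet [4] solve the feasibility problem at high accuracy with $O(n\log(1/\varepsilon))$ bits and $(C\log(1/\varepsilon))^n$ queries. Corollary 8 shows that such an algorithm cannot exist for an oracle that may change its answers. In a large fixed dimension, that freedom raises the number of queries from polylogarithmic to nearly quadratic in $1/\varepsilon$.

## 5. Toleranced absolute loss

With tolerance $\tau$, a trial with absolute loss $d$ is charged $\max(d-\tau,0)$. The Perceptron's total charge on a realizable sequence is at most $1/(4\tau)$, whatever its length [5]. Let $\text{Tol-Loss}(n,\tau,M)$ be the best such bound for an $M$-bit algorithm.

**Theorem 9.** *Let $n\ge12$, $0<\tau\le1/2$, $M\ge Cn\log(n/\tau)$ and $K=(n\tau^{-1/n})^C$. Then*

$$
\frac{2^{-16M/(n(n-7))}}{K\tau}\le\text{Tol-Loss}(n,\tau,M)\le K\left(\frac{2^{-8M/n^2}}\tau+1\right).
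$$

**Proof.** On a $2\tau$-sequence, every mistake is charged at least $\tau$. Theorem 7 with $\gamma=2\tau$ gives the lower bound. Trials with absolute loss below $\tau$ are not charged, so Corollary 5 with $\gamma=\tau$ gives the upper bound. □

## 6. Randomized algorithms

The randomized classification algorithms of [5] toss coins to choose a label, but update their weights deterministically. They improve the deterministic mistake bounds by a factor of two. No algorithm of this form escapes the tradeoff.

**Theorem 10.** *Let $n\ge12$ and $0<\gamma\le1$. Every randomized $M$-bit algorithm makes at least $(\rho^2/8)\gamma^{-2+24/n}$ mistakes in expectation against some adversary that produces $\gamma$-sequences. If the algorithm uses its coins only for predictions, the same bound holds on a single $\gamma$-sequence fixed in advance.*

**Proof.** Theorem 3 applies to randomized algorithms, so the calculation in Theorem 7 gives the first claim. In the case $L<1$, one trial forces a mistake with probability at least $1/2$, which suffices.

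If the updates are deterministic, the state is a function of the earlier trials. The adversary can then generate the whole sequence without seeing any coins. Some sequence in its distribution causes at least the average expected number of mistakes. □

The same reasoning extends the lower bounds of Theorems 6 and 9. For randomized updates, the adversary reads the current state, as in the white-box model of data streams [1]. The proof needs this access, because each example must avoid a subspace determined in part by the state.

## 7. Conclusion

This paper has determined how the worst-case loss of deterministic online linear prediction depends on memory, from one weight vector to a full matrix. Each constant-factor improvement over the Perceptron costs $\Theta(n^2)$ bits. This holds for mistakes, absolute loss and toleranced absolute loss, at every accuracy, up to the lower-order factor $K$.

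Two questions remain. Reducing the mistake bound by a large factor $F$ costs between about $(n^2/16)\log F$ and $(n^2/8)\log F$ bits, and the exact constant is not determined here. It is also not settled here whether secret randomness in the updates changes the tradeoff when the dimension is fixed and the margin tends to zero.

## Appendix A. Shared frequencies of random subspaces

For a tuple $(\xi_1,\dots,\xi_j)$ of vectors in $\mathbb R^n$, let $V_i=\mathrm{span}(\xi_1,\dots,\xi_i)$, with $V_0=\{0\}$. Let $d_i=\mathrm{dist}(\xi_i,V_{i-1})$. Let $\mathcal P_j$ be the set of tuples such that

$$
d_j>H\qquad\text{and}\qquad\mathrm{dist}(\xi_{i'},V_{i-1})\le d_i\quad\text{for all }i\le i'\le j.
$$

This is the order produced by Gram–Schmidt with pivoting. Every tuple in $\mathcal P_j$ has $d_1\ge\dots\ge d_j>H$.

**Lemma A.1.** *Let $m$ be a finite measure on $\mathbb R^n$. Suppose that $m\{\xi:\mathrm{dist}(\xi,S)>H\}>\theta$ for every subspace $S$ of dimension less than $j$. Then $m^{\otimes j}(\mathcal P_j)\ge(\theta/j)^j$.*

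**Proof.** The vectors are chosen in order, together with sets $\mathbb R^n=R_0\supseteq R_1\supseteq\cdots$ that satisfy $m(R_i^c)\le i\theta/j$.

Suppose that $\xi_1,\dots,\xi_{i-1}$ and $R_{i-1}$ have been chosen, and put $f=\mathrm{dist}(\cdot,V_{i-1})$. Then

$$
m(R_{i-1}\cap\{f>H\})>\theta-(i-1)\theta/j\ge\theta/j.
$$

Let $b$ be the supremum of the numbers $y$ with $m(R_{i-1}\cap\{f\ge y\})\ge\theta/j$. Then $H<b<\infty$. By continuity of measure,

$$
m(R_{i-1}\cap\{f\ge b\})\ge\theta/j\ge m(R_{i-1}\cap\{f>b\}).
$$

Allow any $\xi_i\in R_{i-1}\cap\{f\ge b\}$, and set $R_i=R_{i-1}\cap\{f\le b\}$. All later vectors lie in $R_i$, so their distance from $V_{i-1}$ is at most $b\le d_i$.

Every tuple obtained in this way lies in $\mathcal P_j$. At every step, the allowed choices have measure at least $\theta/j$. Iterated integration completes the proof. □

**Lemma A.2.** *Let $p$ be as in Lemma 2. Let $R$ be a box, in any orthonormal coordinates, with half side lengths $b_1\ge\dots\ge b_n$. Then*

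$$
\int_Rp(\xi)\,d\xi\le(4/\alpha)^n\prod_{i=1}^r(\alpha b_i).
$$

**Proof.** It suffices to treat $p=\varphi_{G'}$ for a regular matrix $G'$. Regularity is unaffected by an orthogonal change of coordinates. By the Cauchy–Binet formula, some set $J$ of $k$ columns has $|\det G'_J|\ge\alpha^k2^{-n/2}$.

Fix the coordinates outside $J$, and integrate over all values of the coordinates in $J$. Since $\int_{\mathbb R}e^{-y^2/2}dy<2^{3/2}$, the result is at most $2^{3k/2}/|\det G'_J|$. The other $r$ coordinates range over a set of volume at most $2^rb_1\cdots b_r$. The product of these bounds is at most $4^n\alpha^{-k}b_1\cdots b_r$, and $\alpha^{-k}=\alpha^{-n}\alpha^r$. □

**Proof of Lemma 2.** Let $m_G$ be the measure with density $\varphi_Gp$. The main step is to show that, for $1\le j\le r$,

$$
E_{G\sim\pi}\bigl[m_G^{\otimes j}(\mathcal P_j)\bigr]\le\left(4\,(8/\alpha)^n(\alpha H)^{-n/2}\right)^j. \tag{A.1}
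$$

Let $\Xi$ be the matrix with columns $\xi_1,\dots,\xi_j$. Integrating over the $k$ independent Gaussian rows, and using $\det(\Xi^{\mathsf T}\Xi)=\prod_i d_i^2$, gives

$$
E_{G\sim\pi}\prod_{i=1}^j\varphi_G(\xi_i)\le2\det(I+\alpha^2\Xi^{\mathsf T}\Xi)^{-k/2}\le2\prod_{i=1}^j(\alpha d_i)^{-k}. \tag{A.2}
$$

Partition $\mathcal P_j$ according to the integers $e_1\ge\dots\ge e_j\ge0$ for which $D_i<d_i\le2D_i$, where $D_i=2^{e_i}H$.

Consider one part, and fix $\xi_1,\dots,\xi_{i-1}$. Extend their Gram–Schmidt basis to an orthonormal basis of $\mathbb R^n$. For $a<i$, the $a$th coordinate of $\xi_i$ has magnitude at most $\mathrm{dist}(\xi_i,V_{a-1})\le2D_a$. All remaining coordinates have magnitude at most $2D_i$. By Lemma A.2, the integral of $p$ over the possible values of $\xi_i$ is at most

$$
(8/\alpha)^n\,(\alpha D_1)\cdots(\alpha D_{i-1})\,(\alpha D_i)^{r-i+1}.
$$

Integrate over $\xi_j,\dots,\xi_1$ in that order, and use (A.2). The contribution of this part to the left side of (A.1) is at most

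$$
2\,(8/\alpha)^{nj}\prod_{i=1}^j(\alpha D_i)^{-\beta_i},
$$

where

$$
\beta_i=k-(r-i+1)-(j-i)=n-2r-j+2i-1.
$$

Each $\beta_i$ is at least 1, and $\sum_i\beta_i=j(n-2r)\ge jn/2$. Since $\alpha H\ge1$, summing over $e_1,\dots,e_j$ gives at most $2^{j+1}(8/\alpha)^{nj}(\alpha H)^{-jn/2}$. This proves (A.1).

The case $j=1$ shows that $m_G\{\|\xi\|>H\}$ is finite almost surely. The density of $m_G$ is at most 1, so $m_G$ itself is finite almost surely.

Now take $j=r-1$. If $G$ is not good, then (2) fails for every subspace of dimension $r-2$, and hence for every subspace of smaller dimension. Lemma A.1 then gives $m_G^{\otimes j}(\mathcal P_j)\ge(\theta/j)^j$. The lemma follows from Markov's inequality, (A.1) and $4j\le n$. □

## Appendix B. A finite family of ellipsoids

**Lemma B.1.** *For $n\ge2$ and $0<h\le1$, there is a family $\mathcal E_h$ with the three properties listed in Section 3.2.*

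**Proof.** Put $\epsilon=1/(12n(n+1))$. Write the ellipsoid to be covered as $c+QDB$, where $Q\in SO(n)$ and $D$ is diagonal with entries $a_1\ge\dots\ge a_n$.

Round each $a_i$ up to $h$ times a power of $1+\epsilon$. Then $h\le a_i\le4n$, and the volume grows by a factor of at most $(1+\epsilon)^n$. Choose $c'$ within distance $\epsilon h$ of $c$ from a fixed net in $2B$. There are $(n/h)^{O(n)}$ choices for $(c',D)$.

For each rounded $D$, let $\mathcal W$ be the set of $W\in SO(n)$ such that both $D^{-1}WD$ and $D^{-1}W^{\mathsf T}D$ have operator norm at most $\sqrt{1+\epsilon}$. Take a maximal set $\mathcal N\subseteq SO(n)$ whose translates $Q'\mathcal W$ are pairwise disjoint.

By maximality, $Q\mathcal W$ meets $Q'\mathcal W$ for some $Q'\in\mathcal N$. Thus $Q'^{\mathsf T}Q=W_1W_2^{\mathsf T}$ with $W_1,W_2\in\mathcal W$, and $D^{-1}Q'^{\mathsf T}QD$ has operator norm at most $1+\epsilon$. It follows that

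$$
c+QDB\subseteq c'+(1+2\epsilon)Q'DB.
$$

The total growth in volume is at most $e^{3\epsilon n}=e^{1/(4(n+1))}$. Let $\mathcal E_h$ consist of $2B$ and all ellipsoids of the form on the right.

It remains to bound $|\mathcal N|$, which is at most the reciprocal of the normalized Haar measure of $\mathcal W$. Let $Y$ be skew-symmetric with

$$
|Y_{ij}|\le\frac\epsilon{4n}\cdot\frac{a_j}{a_i}\qquad(i<j).
$$

Then $Y$ and $D^{-1}YD$ have operator norm at most $\epsilon/4$. Since $e^{\epsilon/4}\le\sqrt{1+\epsilon}$, it follows that $e^Y\in\mathcal W$.

The Jacobian of the exponential map is the product of $|\sin(\omega/2)/(\omega/2)|$ over the eigenvalues $i\omega$ of $\mathrm{ad}\,Y$. It is at most 1 everywhere. Every rotation has a skew-symmetric logarithm with entries in $[-4,4]$, so $SO(n)$ has volume at most $8^{n^2}$ in these coordinates. On the box of matrices $Y$ above, the exponential map is injective and its Jacobian is at least $2^{-n^2}$. Therefore

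$$
|\mathcal N|\le n^{O(n^2)}\prod_{i<j}\frac{a_i}{a_j}.
$$

Finally,

$$
\sum_{i<j}\log\frac{a_i}{a_j}=\sum_{i=1}^{n-1}i(n-i)\log\frac{a_i}{a_{i+1}}\le\frac{n^2}4\log\frac{4n}h,
$$

which gives the stated bound on $\log|\mathcal E_h|$. □
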